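\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Convergence of SGLD for portfolio CVaR minimization:\\
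a short proof via the Moreau envelope of relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Minimizing the Conditional-Value-at-Risk (CVaR) of a portfolio of $N$ assets with softmax weights is a non-convex problem with discontinuous stochastic gradients. Ding, Sabanis and Zhang proved that stochastic gradient Langevin dynamics (SGLD) with stepsize $\lambda$ approaches the associated Gibbs measure at a dimension-free exponential rate, up to a Wasserstein-2 error $\cO(\sqrt N\lambda^{1/4})$.

We give a short proof of this theorem that does not use the Langevin diffusion. The Moreau envelope of the relative entropy in Wasserstein space is comparable to the squared distance from the target, and it satisfies a linear recursion along the algorithm. The two substantial results we quote are textbook properties of Boltzmann's entropy, and neither involves the objective. With the same assumptions, range of stepsizes and dependence on $N$, the proof gives the smaller error $\cO(\sqrt N\lambda^{1/2})$. It also yields the excess risk bound and the extension to general objectives.
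\end{abstract}

\section{Introduction}
An investor who wants to limit the size of rare losses, and not only their frequency, is led to minimize CVaR. By the formula of Rockafellar and Uryasev~\cite{RU}, this is a stochastic optimization problem in the portfolio weights and one scalar variable. With softmax weights and a quadratic penalty, the objective $V:\R^{N+1}\to\R$ is in general neither convex nor smooth. SGLD minimizes it by sampling approximately from $\pi_\beta\propto e^{-\beta V}$. Assuming only second moments, Ding, Sabanis and Zhang~\cite[Theorem~1]{DSZ} showed that the iterates satisfy
\begin{equation}\label{eq:DSZ}
W_2(\cL(\theta_n^\lambda),\pi_\beta)\le 2C_5\lambda^{1/4}+eC_6e^{-n\lambda/T_0},
\end{equation}
with $C_5,C_6=\cO(\sqrt N)$ and $T_0$ independent of $N$.

Their proof compares the algorithm with the Langevin diffusion. It needs well-posedness and an invariant measure for an SDE with discontinuous drift, a logarithmic Sobolev inequality, and a $W_2$ contraction theorem for the semigroup. It then introduces interpolated and restarted processes, bounds their moments, applies Gr\"onwall's lemma on blocks of length about $T_0$, and joins the blocks by a recursion.

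We replace these steps by the study of one functional. With $\kappa$ a semi-convexity constant of $V$, put
\begin{equation}\label{eq:envelope}
\cF(\nu):=\frac{2}{\beta\kappa}\KL(\nu\,|\,\pi_\beta),
\qquad
\cE(\mu):=\inf_{\nu\in\cP_2}\big\{W_2^2(\mu,\nu)+\cF(\nu)\big\}.
\end{equation}
Non-convexity allows a step of SGLD to expand the squared distance to a fixed measure $\nu$ by a factor $1+\kappa\lambda$. Taking the infimum over $\nu$, the step costs $\kappa\lambda\cE$ and gains $\kappa\lambda\cF$, up to discretization errors. The gain exceeds the cost, because $\cE\le(1-\delta)\cF$ for a dimension-free $\delta>0$. Iterating this same inequality gives $\delta W_2^2(\cdot,\pi_\beta)\le\cE$, which turns the decay of $\cE$ into~\eqref{eq:DSZ}.

\subsection{Literature Review}
SGLD was applied to this portfolio problem in~\cite{SZ}, under a condition that makes the mean gradient Lipschitz. For semi-convex potentials that are strongly convex at infinity, Johnston, Lytras, Makras and Sabanis~\cite{JLMS} obtained the order $\lambda^{1/8}$ in $W_2$ with exact subgradients. Lytras, Makras and Sabanis~\cite{LMS} raised it to $\lambda^{1/4}$ for a tamed scheme that also allows superlinear growth. The proof in~\cite{DSZ} adapts these two works to stochastic gradients, and it is the only earlier proof of~\eqref{eq:DSZ} known to us.

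Our method is closest to that of Durmus, Majewski and Miasojedow~\cite{DMM}. They split a Langevin step into a gradient step and a heat flow step, and derive a variational inequality for each. They treat convex potentials, including non-smooth ones with stochastic subgradients. For strongly convex non-smooth potentials, the order $\lambda^{1/2}$ in $W_2$ is proved in~\cite{FH}. To go beyond convexity we borrow the idea of Davis and Drusvyatskiy~\cite{DD}, who use the Euclidean Moreau envelope as a Lyapunov function for stochastic subgradient methods on weakly convex objectives. The Wasserstein envelope~\eqref{eq:envelope} is, up to a factor, the value of one step of the scheme of~\cite{JKO}. The shifted divergences of~\cite{FMTT} are a related construction.

An inequality of the form $\cE\le(1-\delta)\cF$ is known to follow from a logarithmic Sobolev inequality; see~\cite{ZC} and~\cite[Section~4]{DL}. It is dual to the hypercontractivity theorem of Bobkov, Gentil and Ledoux~\cite{BGL}. We prove it directly, by a transport version of the perturbation argument of Holley and Stroock~\cite{HS}. The comparison of $V$ with a strongly convex function at bounded distance is a known device, used for instance in~\cite{LMS} and~\cite[Lemma~3.1]{Lu}. Our lower bound for $\cE$ is a discrete form of the argument of Otto and Villani~\cite{OV}.

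This paper combines these ideas to obtain the following results.
\begin{enumerate}
\item Theorem~\ref{thm1} gives~\eqref{eq:DSZ} with $\lambda^{1/2}$ in place of $\lambda^{1/4}$. Its proof consists of Lemmas~\ref{lem:cvar}--\ref{lem:step} and a scalar recursion, and it uses no result from~\cite{DSZ,JLMS,LMS}.
\item Theorem~\ref{thm2} gives the excess risk bound of~\cite[Theorem~2]{DSZ} with the same improvement.
\item Theorem~\ref{thm3} extends both estimates to a class of objectives containing that of~\cite[Section~5]{DSZ}.
\end{enumerate}
Section~\ref{sec:cvar} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:general} treats general objectives. The proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\cL(Y)$ for the law of $Y$, and $\nu(f)=\int f\,\rd\nu$. The set of probability measures on $\R^d$ with finite second moment is $\cP_2$. For $\mu,\nu\in\cP_2$, $W_2^2(\mu,\nu)$ is the minimum of $\E|Y-Y'|^2$ over pairs with $Y\sim\mu$ and $Y'\sim\nu$, and a minimizing pair is an optimal coupling. The relative entropy is $\KL(\nu\,|\,\sigma)=\int f\log f\,\rd\sigma$ if $\nu=f\sigma$, and $+\infty$ if there is no such $f$. When $\sigma$ is Lebesgue measure we write $\Ent(\nu)$. On $\cP_2$ this takes values in $(-\infty,+\infty]$.

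\section{CVaR of a portfolio of $N$ assets}\label{sec:cvar}
Fix $N\ge2$, a confidence level $\bar q\in(0,1)$ and a penalty $\gamma>0$. Put $d=N+1$ and write $\theta=(\eta,w)\in\R\times\R^N$. The weights, and the portfolio loss for asset losses $x\in\R^N$, are
\[
g_i(w)=\frac{e^{w_i}}{\sum_{j=1}^Ne^{w_j}},\qquad G(w,x)=\sum_{i=1}^Ng_i(w)x^i .
\]
Given i.i.d.\ loss vectors $(X_n)_{n\in\N_0}$, the objective and its stochastic gradient are
\begin{align*}
V(\theta)&=\E\Big[\eta+\frac{(G(w,X_0)-\eta)_+}{1-\bar q}\Big]+\gamma|\theta|^2,\\
H(\theta,x)&=(1,0,\dots,0)+\frac{\mathbf 1_{\{G(w,x)\ge\eta\}}}{1-\bar q}\big(-1,\nabla_wG(w,x)\big)+2\gamma\theta .
\end{align*}
We set $h(\theta)=\E[H(\theta,X_0)]$. We do not assume that $V$ is differentiable, which can fail when $X_0$ has atoms. For $\lambda,\beta>0$, the SGLD iterates are
\begin{equation}\label{eq:sgld}
\theta_0^\lambda=\theta_0,\qquad
\theta_{n+1}^\lambda=\theta_n^\lambda-\lambda H(\theta_n^\lambda,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad n\in\N_0 .
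\end{equation}
Here the $\xi_n$ are i.i.d.\ standard Gaussian vectors in $\R^d$, and $\theta_0$, $(X_n)$, $(\xi_n)$ are independent. We write $\mu_n=\cL(\theta_n^\lambda)$. The target $\pi_\beta$ is the probability measure with density proportional to $e^{-\beta V}$.

\section{Assumptions and main results}\label{sec:main}
The hypothesis is the same as in~\cite{DSZ}.

\begin{assumption}\label{A1}
Both $\E|\theta_0|^2$ and $\E|X_0|^2$ are finite.
\end{assumption}

Let $\cM(x)=2\max_i|x^i|$. We keep the constants $m$ and $L$ of~\cite{DSZ} and add two more:
\begin{equation}\label{eq:constants}
\begin{aligned}
m&=2\Big(1+\frac1{1-\bar q}\Big)^2+\frac{2\E[\cM(X_0)^2]}{(1-\bar q)^2},&\qquad L&=8\gamma^2,\\
\kappa&=\frac{\E\sqrt{1+\cM(X_0)^2}}{1-\bar q},& D&=\frac{2\kappa^2}{\gamma}.
\end{aligned}
\end{equation}

\begin{remark}
The CVaR problem enters the proof of Theorem~\ref{thm1} only through three inequalities, verified in Lemma~\ref{lem:cvar}. They express linear growth, semi-convexity, and strong convexity up to an additive constant. For all $\theta,\theta'\in\R^d$,
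\begin{align}
\E|H(\theta,X_0)|^2&\le m+L|\theta|^2,\tag{P1}\label{P1}\\
V(\theta')-V(\theta)-\langle h(\theta),\theta'-\theta\rangle&\ge-\tfrac\kappa2|\theta'-\theta|^2,\tag{P2}\label{P2}\\
V(\theta')-V(\theta)-\langle h(\theta),\theta'-\theta\rangle&\ge\tfrac\gamma2|\theta'-\theta|^2-D.\tag{P3}\label{P3}
\end{align}
\end{remark}

\begin{theorem}\label{thm1}
Under Assumption~\ref{A1}, let $\beta>0$ and $\lambda_0=\min\{1,1/\gamma,\gamma/L\}$. For all $\lambda\in(0,\lambda_0)$ and $n\in\N_0$,
\[
W_2(\cL(\theta_n^\lambda),\pi_\beta)\le C_1\lambda^{1/2}+eC_2e^{-n\lambda/T}.
\]
The constants, listed in Table~\ref{table}, do not depend on $\lambda$ or $n$. Moreover $C_1,C_2=\cO(\sqrt N)$, and $T$ does not depend on $N$.
\end{theorem}

Since $\lambda<1$, this gives~\eqref{eq:DSZ} with $C_5=C_1/2$, $C_6=C_2$ and $T_0=T$. Dependence on $N$ is understood with $\bar q$, $\gamma$, $\beta$ and the moments of $\cM(X_0)$ in~\eqref{eq:constants} treated as fixed, and with $\E|\theta_0|^2=\cO(N)$. This convention is implicit in~\cite{DSZ}, whose constants also involve $\E|\theta_0|^2$ and the first two moments of $\cM(X_0)$.

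\begin{remark}
Accuracy $\epsilon$ is reached when $\lambda<\min\{\lambda_0,\epsilon^2/(4C_1^2)\}$ and $n\lambda\ge T\log(2eC_2/\epsilon)$. This takes $\cO(N\epsilon^{-2}\log(N/\epsilon))$ iterations, against $\cO(N^2\epsilon^{-4}\log(N/\epsilon))$ from~\eqref{eq:DSZ}. Our explicit constants differ from those tabulated in~\cite{DSZ}, and we do not claim that they are smaller for all parameter values. As $\beta\to\infty$, both $C_1$ and $T$ are $\cO(\beta e^{\beta D})$. The tabulated $C_5$ contains a Gr\"onwall factor $e^{2kT_0}$, which is doubly exponential in $\beta$ whenever the semi-convexity constant $k$ of~\cite{DSZ} is positive.
\end{remark}

Theorem~\ref{thm1} leads to a bound for the optimization problem. Let $\omega_d=2\pi^{d/2}/(d\,\Gamma(d/2))$ be the volume of the unit ball.

\begin{theorem}\label{thm2}
Under Assumption~\ref{A1}, let $b\ge m/(2\gamma)$, $M=3\sqrt L/2+\sqrt m+\sqrt{2bL/\gamma}$ and $\beta\ge1/M$. For all $\lambda\in(0,\lambda_0)$ and $n\in\N_0$,
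\[
\E[V(\theta_n^\lambda)]-\inf V\le\sqrt Q\big(C_1\lambda^{1/2}+eC_2e^{-n\lambda/T}\big)
+\frac{1-\log\omega_d}{\beta}
+\frac d{2\beta}\log\frac{4\pi e(b+d/\beta)\beta^2M^2}{\gamma d},
\]
where $Q=\cO(N)$ is given in Table~\ref{table}.
\end{theorem}

The constant $b$ of~\cite{DSZ} is at least $m/(2\gamma)$. Hence~\cite[Theorem~2]{DSZ} follows, with $C_V=\sqrt Q$ and $C_5,C_6,T_0$ as above.

\section{General case}\label{sec:general}
Now let $d\ge1$ and $V:\R^d\to\R$ be arbitrary. Consider~\eqref{eq:sgld} with i.i.d.\ data $(X_n)$ and a measurable function $H$, and again put $h(\theta)=\E[H(\theta,X_0)]$.

\begin{assumption}\label{A2}
We have $\E|\theta_0|^2<\infty$, and \eqref{P1}--\eqref{P3} hold for some $m,L,\kappa,\gamma>0$ and $D\ge0$.
\end{assumption}

\begin{remark}
Assumption~\ref{A2} covers the setting of~\cite[Section~5]{DSZ}, where $h=\nabla V$. Averaging the hypotheses made there over the data gives, in the notation of that paper, \eqref{P1} with $m=2m_H^2\E[\eta_1(X_0)^2]$ and $L=2L_H^2\E[\eta_2(X_0)^2]$. It also gives, for unit vectors $z$ and $s>0$,
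\[
\langle h(\theta+sz)-h(\theta),z\rangle\ge\gamma_Hs-(\gamma_H+k_H)\,s\,\mathbf 1_{\{s<r_H\}} .
\]
Integrating in $s$ yields \eqref{P2} and~\eqref{P3} with $\gamma=\gamma_H$, $\kappa=\gamma_H+k_H$ and $D=\kappa r_H^2/2$. With these values, $\lambda_0$ is exactly the stepsize threshold of~\cite[Theorems~3 and~4]{DSZ}.
\end{remark}

\begin{theorem}\label{thm3}
Under Assumption~\ref{A2}, the estimate of Theorem~\ref{thm1} holds for all $\beta>0$, $\lambda\in(0,\lambda_0)$ and $n\in\N_0$. For fixed $m,L,\kappa,\gamma,D,\beta$ and $\E|\theta_0|^2=\cO(d)$, we have $C_1,C_2=\cO(\sqrt d)$, and $T$ does not depend on $d$. The estimate of Theorem~\ref{thm2} holds for $\beta\ge1/M$, where $b>0$ is any constant such that
\begin{equation}\label{eq:b}
\langle h(\theta),\theta\rangle\ge\tfrac\gamma2|\theta|^2-b\qquad\text{for all }\theta\in\R^d .
\end{equation}
One may take $b=2D+m/\gamma$.
\end{theorem}

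\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:cvar}
Under Assumption~\ref{A1}, the CVaR problem satisfies \eqref{P1}--\eqref{P3} with the constants~\eqref{eq:constants}. It also satisfies~\eqref{eq:b} for every $b\ge m/(2\gamma)$.
\end{lemma}

\begin{proof}
We begin with the softmax computation of~\cite{DSZ}. Fix $x,z\in\R^N$ and put $\bar z=\sum_ig_iz_i$. The derivative of $g_i$ in direction $z$ is $g_i(z_i-\bar z)$. Since $\sum_ig_i(z_i-\bar z)=\sum_ig_i(x^i-G)=0$,
\[
\langle\nabla_wG,z\rangle=\sum_ig_i(x^i-G)(z_i-\bar z),\qquad
\langle z,\nabla_w^2G\,z\rangle=\sum_ig_i(x^i-G)(z_i-\bar z)^2 .
\]
We have $|x^i-G|\le\cM(x)$ and $\sum_ig_i(z_i-\bar z)^2\le|z|^2$. So $|\nabla_wG|$ and the operator norm of $\nabla_w^2G$ are at most $\cM(x)$.

Now $V(\theta)=\E[\phi(\theta,X_0)]+\gamma|\theta|^2$, where $\phi=\max\{\phi_0,\phi_1\}$ and $\phi_j=\eta+j(G-\eta)/(1-\bar q)$. The gradient and the Hessian of each $\phi_j$ in $\theta$ have norm at most $\ell(x):=\sqrt{1+\cM(x)^2}/(1-\bar q)$. Fix $\theta$ and let $j=\mathbf 1_{\{G(w,x)\ge\eta\}}$. Then $\phi(\theta,x)=\phi_j(\theta,x)$ and $H(\theta,x)=\nabla\phi_j(\theta,x)+2\gamma\theta$. Thus $|H(\theta,x)|^2\le2\ell(x)^2+8\gamma^2|\theta|^2$, which gives~\eqref{P1}.

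With $s=|\theta'-\theta|$, the inequality $\phi\ge\phi_j$ and the two derivative bounds give
\[
\phi(\theta',x)-\phi(\theta,x)-\langle\nabla\phi_j(\theta,x),\theta'-\theta\rangle\ge-\ell(x)\min\{s^2/2,\,2s\}.
\]
As $\E[\ell(X_0)]=\kappa$, it follows that
\[
V(\theta')-V(\theta)-\langle h(\theta),\theta'-\theta\rangle\ge\gamma s^2-\kappa\min\{s^2/2,\,2s\}.
\]
This implies~\eqref{P2}, and also~\eqref{P3} because $2\kappa s\le\gamma s^2/2+D$. Finally, $\langle h(\theta),\theta\rangle\ge2\gamma|\theta|^2-\kappa|\theta|$ and $\kappa^2\le m$ give~\eqref{eq:b}.
\end{proof}

From here on we work under Assumption~\ref{A2}, with $\beta>0$ and $\lambda\in(0,\lambda_0)$. By~\eqref{P2}, the function $V+\frac\kappa2|\cdot|^2$ has the subgradient $h(\theta)+\kappa\theta$ at every $\theta$, so it is convex. Hence $V$ is locally Lipschitz and $\nabla V=h$ almost everywhere. By~\eqref{P1}, $|h(\theta)|^2\le m+L|\theta|^2$. Taking $\theta=0$ or $\theta'=0$ in~\eqref{P3} then shows that $V$ grows at least and at most quadratically. So $\pi_\beta$ is well defined and lies in $\cP_2$, and
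\begin{equation}\label{eq:KL}
\KL(\nu\,|\,\pi_\beta)=\Ent(\nu)+\beta\nu(V)+\log\int e^{-\beta V}\,\rd\theta,\qquad\nu\in\cP_2 .
\end{equation}

We quote two properties of $\Ent$. The first is McCann's displacement convexity~\cite{McCann}; see also~\cite[Section~9.3]{AGS}. The second is the variational inequality for the heat flow~\cite[Chapter~11]{AGS}, in the form given in~\cite[Lemma~5]{DMM}.

\begin{proposition}[\cite{McCann,AGS,DMM}]\label{prop:ent}
Let $\mu,\nu\in\cP_2$ with $\Ent(\nu)<\infty$.
\begin{enumerate}
\item If $(Y,Y')$ is an optimal coupling of $\mu$ and $\nu$, then for $t\in(0,1)$,
\[
\Ent\big(\cL((1-t)Y+tY')\big)\le(1-t)\Ent(\mu)+t\,\Ent(\nu).
\]
\item If $s>0$ and $\mu'=\mu*\mathcal N(0,2sI_d)$, then
\[
W_2^2(\mu',\nu)\le W_2^2(\mu,\nu)+2s\big(\Ent(\nu)-\Ent(\mu')\big).
\]
\end{enumerate}
\end{proposition}

\section{Contraction estimates}
Recall $\cF$ and $\cE$ from~\eqref{eq:envelope}, and put
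\[
\delta=\frac{\gamma}{\gamma+\kappa}\,e^{-\beta D}\in(0,1).
\]
To lower $\cF(\mu)$ at a small transport cost, we split off a strongly log-concave part of $\pi_\beta$ and move only the corresponding part of $\mu$.

\begin{lemma}\label{lem:upper}
For each $\mu\in\cP_2$ with $\cF(\mu)<\infty$ there is $\nu\in\cP_2$ such that
\[
W_2^2(\mu,\nu)+\cF(\nu)\le(1-\delta)\cF(\mu).
\]
In particular, $\cE\le(1-\delta)\cF$.
\end{lemma}

\begin{proof}
\emph{Splitting.} Define
\[
\hat V(y)=\sup_\theta\big\{V(\theta)+\langle h(\theta),y-\theta\rangle+\tfrac\gamma2|y-\theta|^2\big\}.
\]
Then $\hat V-\frac\gamma2|\cdot|^2$ is convex, being a supremum of affine functions. The choice $\theta=y$ and~\eqref{P3} give $V\le\hat V\le V+D$. So $u:=e^{-\beta(\hat V-V)}$ takes values in $[e^{-\beta D},1]$, and $u\pi_\beta=p\hat\pi$, where $p=\pi_\beta(u)$ and $\hat\pi\propto e^{-\beta\hat V}$ is a probability measure. Write $\mu=f\pi_\beta$, $a=\hat\pi(f)\in(0,\infty)$ and $\sigma=f\hat\pi/a$. Then
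\[
\mu=pa\,\sigma+(1-u)\mu ,
\]
and in particular $\sigma\in\cP_2$. The function $\psi(s)=s\log(s/a)-s+a$ is convex and non-negative on $[0,\infty)$, and
\begin{equation}\label{eq:psi}
\int\psi(f)\,\rd\pi_\beta=\KL(\mu\,|\,\pi_\beta)+\psi(1),\qquad
\int u\,\psi(f)\,\rd\pi_\beta=pa\,\KL(\sigma\,|\,\hat\pi).
\end{equation}
The bounds on $u$ therefore give
\begin{equation}\label{eq:HS}
e^{-\beta D}\,\KL(\mu\,|\,\pi_\beta)\le pa\,\KL(\sigma\,|\,\hat\pi)<\infty .
\end{equation}

\emph{Moving $\sigma$.} Let $(Y,Y')$ be an optimal coupling of $\sigma$ and $\hat\pi$. Put $t=\gamma/(\gamma+\kappa)$ and
\[
\sigma_t=\cL((1-t)Y+tY'),\qquad \nu=pa\,\sigma_t+(1-u)\mu\in\cP_2 .
\]
Leaving the common part $(1-u)\mu$ in place shows that
\begin{equation}\label{eq:cost}
W_2^2(\mu,\nu)\le pa\,t^2\,W_2^2(\sigma,\hat\pi).
\end{equation}
Identity~\eqref{eq:KL} also holds for $\hat\pi$ and $\hat V$. So Proposition~\ref{prop:ent}(i) and the strong convexity of $\hat V$ give
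\begin{equation}\label{eq:geo}
\KL(\sigma_t\,|\,\hat\pi)\le(1-t)\KL(\sigma\,|\,\hat\pi)-\tfrac{\beta\gamma}2\,t(1-t)\,W_2^2(\sigma,\hat\pi).
\end{equation}

\emph{Comparing entropies.} By~\eqref{eq:geo} we can write $\sigma_t=f_t\hat\pi/a$. Then $\nu$ has density $uf_t+(1-u)f$ with respect to $\pi_\beta$. The first identity in~\eqref{eq:psi} applies equally to this density and $\nu$, and the second to $f_t$ and $\sigma_t$. By convexity of $\psi$,
\begin{align*}
\KL(\nu\,|\,\pi_\beta)-\KL(\mu\,|\,\pi_\beta)
&\le\int u\big(\psi(f_t)-\psi(f)\big)\,\rd\pi_\beta
=pa\big(\KL(\sigma_t\,|\,\hat\pi)-\KL(\sigma\,|\,\hat\pi)\big)\\
&\le-te^{-\beta D}\,\KL(\mu\,|\,\pi_\beta)-\tfrac{\beta\kappa}2W_2^2(\mu,\nu).
\end{align*}
The last line uses \eqref{eq:HS}--\eqref{eq:geo} and $\gamma(1-t)=\kappa t$. Multiplying by $2/(\beta\kappa)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
For all $\mu\in\cP_2$, we have $\delta W_2^2(\mu,\pi_\beta)\le\cE(\mu)\le W_2^2(\mu,\pi_\beta)$.
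\end{lemma}

\begin{proof}
For the upper bound take $\nu=\pi_\beta$ in~\eqref{eq:envelope}. For the lower bound put $q=1-\delta$ and $\nu_0=\mu$, and take any $\nu_1\in\cP_2$ with $\cF(\nu_1)<\infty$. Lemma~\ref{lem:upper} provides $\nu_2,\nu_3,\dots$ with
\[
W_2^2(\nu_j,\nu_{j+1})\le q\cF(\nu_j)-\cF(\nu_{j+1}),\qquad j\ge1 .
\]
By the triangle and Cauchy--Schwarz inequalities, and then by telescoping,
\[
W_2^2(\mu,\nu_J)\le\Big(\sum_{j=0}^{J-1}q^j\Big)\sum_{j=0}^{J-1}q^{-j}W_2^2(\nu_j,\nu_{j+1})
\le\frac1\delta\big(W_2^2(\mu,\nu_1)+\cF(\nu_1)\big).
\]
Since $\cF(\nu_J)\le q^{J-1}\cF(\nu_1)\to0$, Pinsker's inequality gives $\nu_J\to\pi_\beta$ in total variation. As $W_2$ is lower semicontinuous under weak convergence, the same bound holds for $W_2^2(\mu,\pi_\beta)$. Take the infimum over $\nu_1$.
\end{proof}

\section{Preliminary estimates}
Put $v_n=\mu_n(V)-\inf V\ge0$ and
\[
B=2D+\frac m\gamma,\qquad S=\E|\theta_0|^2+\frac2\gamma\Big(2B+m+\frac{2d}\beta\Big),\qquad Q=m+LS .
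\]

\begin{lemma}\label{lem:moments}
The second moments of $\pi_\beta$ and of all $\mu_n$ are at most $S$. Moreover, $\E|H(\theta_n^\lambda,X_{n+1})|^2\le Q$ and $v_n\le D+Q/(2\gamma)$ for all $n\in\N_0$.
\end{lemma}

\begin{proof}
Add~\eqref{P3} for the pairs $(\theta,0)$ and $(0,\theta)$, and use $|h(0)|\le\sqrt m$. This gives
\begin{equation}\label{eq:diss}
\langle h(\theta),\theta\rangle\ge\gamma|\theta|^2-\sqrt m\,|\theta|-2D\ge\tfrac{3\gamma}4|\theta|^2-B .
\end{equation}
Expand the square in~\eqref{eq:sgld}. By \eqref{P1}, \eqref{eq:diss} and $\lambda<\min\{1,\gamma/L\}$,
\[
\E|\theta_{n+1}^\lambda|^2\le(1-\gamma\lambda/2)\,\E|\theta_n^\lambda|^2+\lambda(2B+m+2d/\beta).
\]
Since $\gamma\lambda<1$, induction gives $\E|\theta_n^\lambda|^2\le S$, and then~\eqref{P1} gives the bound on $H$. Minimizing over $\theta'$ in~\eqref{P3} shows that $V(\theta)-\inf V\le D+|h(\theta)|^2/(2\gamma)$, which bounds $v_n$. Finally, the field $\theta e^{-\beta V(\theta)}$ is locally Lipschitz with Gaussian decay, so its divergence integrates to zero:
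\begin{equation}\label{eq:ibp}
\int\langle h(\theta),\theta\rangle\,\pi_\beta(\rd\theta)=d/\beta .
\end{equation}
With~\eqref{eq:diss}, this bounds the second moment of $\pi_\beta$ by $\frac4{3\gamma}(B+d/\beta)\le S$.
\end{proof}

\begin{lemma}\label{lem:step}
For all $n\in\N_0$,
\[
\cE(\mu_{n+1})+\kappa\lambda\,\cF(\mu_{n+1})\le(1+\kappa\lambda)\,\cE(\mu_n)+2\lambda(v_{n+1}-v_n)+\lambda^2Q .
\]
\end{lemma}

\begin{proof}
Fix $\nu\in\cP_2$ with $\cF(\nu)<\infty$. Let $(\vartheta,Y)$ be an optimal coupling of $\mu_n$ and $\nu$, and let $X$ be a copy of $X_0$ independent of this pair. Put $\tilde\mu=\cL(\vartheta-\lambda H(\vartheta,X))$. Expanding $\E|\vartheta-\lambda H(\vartheta,X)-Y|^2$ and using Lemma~\ref{lem:moments} and~\eqref{P2}, we get
\begin{align*}
W_2^2(\tilde\mu,\nu)&\le W_2^2(\mu_n,\nu)+2\lambda\,\E\langle h(\vartheta),Y-\vartheta\rangle+\lambda^2Q\\
&\le(1+\kappa\lambda)W_2^2(\mu_n,\nu)+2\lambda\big(\nu(V)-\mu_n(V)\big)+\lambda^2Q .
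\end{align*}
The measure $\mu_{n+1}=\tilde\mu*\mathcal N(0,2\lambda\beta^{-1}I_d)$ has a bounded density, hence finite entropy. Proposition~\ref{prop:ent}(ii) with $s=\lambda/\beta$, rewritten by means of~\eqref{eq:KL}, gives
\[
W_2^2(\mu_{n+1},\nu)\le W_2^2(\tilde\mu,\nu)+\kappa\lambda\big(\cF(\nu)-\cF(\mu_{n+1})\big)+2\lambda\big(\mu_{n+1}(V)-\nu(V)\big).
\]
Combine the two estimates and add $\cF(\nu)$ to both sides:
\begin{multline*}
\big[W_2^2(\mu_{n+1},\nu)+\cF(\nu)\big]+\kappa\lambda\,\cF(\mu_{n+1})\\
\le(1+\kappa\lambda)\big[W_2^2(\mu_n,\nu)+\cF(\nu)\big]+2\lambda(v_{n+1}-v_n)+\lambda^2Q .
\end{multline*}
Take the infimum over $\nu$.
\end{proof}

\section{Estimates for the excess risk}
This appendix is not needed for Theorem~\ref{thm1}. It follows the decomposition and the entropy argument of~\cite{RRT}, which are also used in~\cite{DSZ}.

\begin{lemma}\label{lem:risk}
For all $n\in\N_0$, we have $\mu_n(V)-\pi_\beta(V)\le\sqrt Q\,W_2(\mu_n,\pi_\beta)$. If~\eqref{eq:b} holds and $\beta\ge1/M$, with $M$ as in Theorem~\ref{thm2}, then
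\[
\pi_\beta(V)-\inf V\le\frac{1-\log\omega_d}{\beta}+\frac d{2\beta}\log\frac{4\pi e(b+d/\beta)\beta^2M^2}{\gamma d}.
\]
\end{lemma}

\begin{proof}
A convex function on a line is the integral of any selection of its subgradients. Applied to $V+\frac\kappa2|\cdot|^2$, this gives
\begin{equation}\label{eq:segment}
V(x)-V(y)=\int_0^1\langle h(sx+(1-s)y),x-y\rangle\,\rd s .
\end{equation}
Let $(\vartheta,Y)$ be an optimal coupling of $\mu_n$ and $\pi_\beta$. By Lemma~\ref{lem:moments}, $\E|h(s\vartheta+(1-s)Y)|^2\le m+LS=Q$ for $s\in[0,1]$. The first claim follows from the Cauchy--Schwarz inequality.

By~\eqref{eq:b} and~\eqref{eq:segment}, $V$ increases strictly along rays from the origin in the region $|\theta|^2>2b/\gamma$. So a minimizer $\theta^*$ satisfies $|\theta^*|^2\le2b/\gamma$. On the ball about $\theta^*$ of radius $1/(\beta M)\le1$ we then have $|h|\le M$, and hence $V\le\inf V+1/\beta$. Let $\nu$ be uniform on this ball. From $\KL(\pi_\beta\,|\,\pi_\beta)\le\KL(\nu\,|\,\pi_\beta)$ and~\eqref{eq:KL},
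\[
\beta\big(\pi_\beta(V)-\inf V\big)\le1+\Ent(\nu)-\Ent(\pi_\beta)=1-\log\omega_d+d\log(\beta M)-\Ent(\pi_\beta).
\]
By~\eqref{eq:b} and~\eqref{eq:ibp}, the second moment of $\pi_\beta$ is at most $2(b+d/\beta)/\gamma$. For a given second moment, $\Ent$ is minimized by the centred isotropic Gaussian. Thus $-\Ent(\pi_\beta)\le\frac d2\log\frac{4\pi e(b+d/\beta)}{\gamma d}$, and the second claim follows.
\end{proof}

\section{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
By Lemma~\ref{lem:cvar}, Assumption~\ref{A2} holds. Put
\[
\cE_n=\cE(\mu_n),\qquad A=1+\kappa\lambda(1+\delta),\qquad\varrho=\frac{1+\kappa\lambda}A=1-\frac{\kappa\delta\lambda}A\in(0,1).
\]
Lemma~\ref{lem:upper} gives $\cF(\mu_{n+1})\ge(1+\delta)\cE_{n+1}$. Inserting this in Lemma~\ref{lem:step} and using $v_n\ge0$, we obtain
\[
A\cE_{n+1}-2\lambda v_{n+1}\le\varrho A\cE_n-2\lambda v_n+\lambda^2Q\le\varrho\,(A\cE_n-2\lambda v_n)+\lambda^2Q .
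\]
Iterate, and divide by $A\ge1$. By Lemma~\ref{lem:moments} and $\kappa\delta\le\gamma$,
\[
\cE_n\le\varrho^n\cE_0+2\lambda v_n+\frac{\lambda Q}{\kappa\delta}\le\varrho^n\cE_0+2\lambda\Big(D+\frac Q{\kappa\delta}\Big).
\]
Lemma~\ref{lem:lower} and $A\le1+2\kappa$ now give
\begin{equation}\label{eq:final}
W_2(\mu_n,\pi_\beta)\le C_1\lambda^{1/2}+\delta^{-1/2}\exp\Big(-\frac{\kappa\delta\,n\lambda}{2+4\kappa}\Big)W_2(\mu_0,\pi_\beta),
\qquad C_1^2=\frac2\delta\Big(D+\frac Q{\kappa\delta}\Big).
\end{equation}

It remains to absorb the factor $\delta^{-1/2}$. Set $C_2=2\sqrt S$ and $T=\frac{1+2\kappa}{\kappa\delta}\big(2+\log\frac1\delta\big)$. Lemma~\ref{lem:moments} shows that $W_2(\mu_n,\pi_\beta)\le C_2$ for all $n$, which proves the claim when $n\lambda\le T$. When $n\lambda>T$,
\[
\frac{\kappa\delta\,n\lambda}{2+4\kappa}=\frac{n\lambda}T\Big(1+\frac12\log\frac1\delta\Big)\ge\frac{n\lambda}T+\frac12\log\frac1\delta ,
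\]
so the second term of the bound~\eqref{eq:final} is at most $C_2e^{-n\lambda/T}$. The dimension enters the constants only through $S=\cO(d)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
By Lemma~\ref{lem:cvar}, \eqref{eq:b} holds. Add the two bounds of Lemma~\ref{lem:risk} and apply Theorem~\ref{thm1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
The two proofs above use the CVaR problem only to obtain Assumption~\ref{A2} and~\eqref{eq:b}, so they apply unchanged. By~\eqref{eq:diss}, $b=B$ satisfies~\eqref{eq:b}.
\end{proof}

\begin{table}[htbp]
\centering
\caption{The constants in the main results. For CVaR, $d=N+1$ and $m,L,\kappa,D$ are given by~\eqref{eq:constants}.}
\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Source & Constant & Order in $d$ & Expression\\
\midrule
Lemma~\ref{lem:upper} & $\delta$ & none & $\gamma e^{-\beta D}/(\gamma+\kappa)$\\
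Lemma~\ref{lem:moments} & $B$ & none & $2D+m/\gamma$\\
 & $S$ & $\cO(d)$ & $\E|\theta_0|^2+2(2B+m+2d/\beta)/\gamma$\\
 & $Q$ & $\cO(d)$ & $m+LS$\\
Theorem~\ref{thm1} & $C_1$ & $\cO(\sqrt d)$ & $\big(2D/\delta+2Q/(\kappa\delta^2)\big)^{1/2}$\\
 & $C_2$ & $\cO(\sqrt d)$ & $2\sqrt S$\\
 & $T$ & none & $(1+2\kappa)(2+\log(1/\delta))/(\kappa\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
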